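# Nearly Minimal Size Grammars from Least Locks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain, and Sharma proved that a learner which vacillates between at most $n$ grammars, each correct up to finitely many anomalies, can be replaced by one of the same kind whose final grammars have nearly minimal size. Their proof begins by invoking a normal form theorem for order independent learners. We give a short proof from the definitions and the s-m-n theorem. The new learner looks for the least index whose language has the same least locking pair as the input. The search for a least locking pair either converges or tends to infinity, so a single equality test eliminates every unsuitable index.

We also give direct proofs of the converse, that the size restriction costs learning power for all other bounds on anomalies and vacillation, and of the vacillation hierarchy for nearly minimal size grammars.

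## 1 Preliminaries

$N$ is the set of natural numbers. Throughout, $n$ is a positive integer, $a\in N\cup\{*\}$, and $b$ is a positive integer or $*$. "At most $*$" means "finitely many". We write $A=^a B$ if the symmetric difference of $A$ and $B$ has at most $a$ elements. Angle brackets denote recursive bijective codings of pairs and triples. "Almost all" means "all but finitely many".

Fix an arbitrary acceptable programming system $\varphi$. $W_p$ is the domain of $\varphi_p$, and $W_{p,s}$ is the finite part of it enumerated within $s$ steps. For r.e. $L$, $\mathrm{mingrammar}(L)$ is the least $p$ with $W_p=L$.

We use two results without proof [10]. Suppose the sets $A_x$ are r.e. uniformly in $x$. The *s-m-n theorem* gives a recursive $z$ with $W_{z(x)}=A_x$ for all $x$. *Kleene's recursion theorem*, needed only in Section 5, gives a $q$ with $W_q=A_q$.

**Definition 1** The *content* of a sequence of elements of $N\cup\{\#\}$ is the set of numbers occurring in it. A *text for* $L$ is an infinite sequence with content $L$. A finite sequence is *over* $L$ if its content is a subset of $L$. A *learning function* is a total computable map from finite sequences to $N$.

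We use $\rho,\sigma,\tau$ for finite sequences, $|\sigma|$ for length, and juxtaposition for concatenation. $T[s]$ consists of the first $s$ entries $T(0),\dots,T(s-1)$ of the text $T$. Fix texts $T_j$ for $W_j$ such that $T_j[s]$ is computable from $j$ and $s$.

## 2 Vacillatory Learning and Grammar Size

Case [3] extended Gold's identification in the limit [8] as follows.

**Definition 2** A learning function $\mathbf F$ is *$b$-stable* on a text $T$ if some set of at most $b$ numbers contains $\mathbf F(T[s])$ for almost all $s$. The numbers it outputs infinitely often are its *final grammars* on $T$. $\mathbf F$ $\mathbf{TxtFex}^a_b$*-identifies* $L$ if, on every text for $L$, it is $b$-stable and each final grammar $p$ satisfies $W_p=^a L$.

Case, Jain, and Sharma [4] added the size restriction which Freivalds [6] had introduced for function learning.

**Definition 3** $\mathbf F$ $\mathbf{TxtMfex}^a_b$*-identifies* a class $\mathcal L$ if it $\mathbf{TxtFex}^a_b$-identifies each $L\in\mathcal L$ and there is a recursive $h$ such that, for each $L\in\mathcal L$, all final grammars on all texts for $L$ are at most $h(\mathrm{mingrammar}(L))$.

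We may take $h$ to be nondecreasing. $\mathbf{TxtFex}^a_b$ and $\mathbf{TxtMfex}^a_b$ also denote the collections of classes of r.e. languages which a single learning function identifies in the respective sense.

**Theorem 4** [4] $\mathbf{TxtMfex}^a_b=\mathbf{TxtFex}^a_b$ *if and only if* $a=*$ *and* $b\neq *$.

Our main concern is the "if" direction. It is Theorem 25 of [4], which its authors single out as possibly their hardest, and it is the analog for languages of a theorem of Chen [5].

The only earlier proof we know is that of [4]. It first makes the set of final grammars independent of the text, by a theorem of Case quoted there without proof [4, Theorem 9]. It then looks for a small $j$ such that the learner's recent grammars on $T_j$ include its current grammar on the input. An index on which the learner diverges can pass this test infinitely often. A second test therefore compares $W_j$ with the input, to a depth governed by the learner's mind changes.

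We need neither the normal form nor the second test. Sections 3 and 4 contain the whole proof of the "if" direction. Section 5 treats the converse and the hierarchy.

## 3 Least Locks

Fix $\mathbf F$ and $n$. Let $(\sigma_k,D_k)$, $k\in N$, list all pairs consisting of a finite sequence and an $n$-element subset of $N$, effectively and uniformly in $n$.

**Definition 5** $k$ is a *lock* for $L$ if $\sigma_k$ is over $L$ and $\mathbf F(\sigma_k\tau)\in D_k$ for every $\tau$ over $L$.

The two lemmas of this section use standard ideas. Locking sequences are due to Blum and Blum [2]. Searching for the least one is familiar from Fulk's normal forms [7], and vacillatory versions are used by Case [3]. We include both proofs.

**Lemma 6** *If* $\mathbf F$ *is $n$-stable on every text for $L$, then $L$ has a lock.*

Proof. Suppose $L$ has no lock, and let $T$ be a text for $L$. Let $\rho_0$ be empty. Given $\rho_k$ over $L$, the pair $(\rho_kT(k),D_k)$ fails Definition 5. So there is a $\tau$ over $L$ such that $\rho_{k+1}=\rho_kT(k)\tau$ satisfies $\mathbf F(\rho_{k+1})\notin D_k$. The union of the $\rho_k$ is a text for $L$. Every $n$-element set equals $D_k$ for infinitely many $k$, so $\mathbf F$ is not $n$-stable on this text. ∎

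**Lemma 7** *There is a computable $K$ such that, for every $L\subseteq N$ and every text $T$ for $L$,*

$$\lim_{s\to\infty}K(T[s])=\begin{cases}\text{the least lock for }L,&\text{if }L\text{ has a lock;}\\ \infty,&\text{otherwise.}\end{cases}$$

Proof. Say that $k$ *passes at* $\rho$ if $\sigma_k$ is over $\mathrm{content}(\rho)$ and $\mathbf F(\sigma_k\tau)\in D_k$ for each of the finitely many $\tau$ over $\mathrm{content}(\rho)$ with $|\tau|\le|\rho|$. Let $K(\rho)$ be the least $k<|\rho|$ which passes at $\rho$, or $|\rho|$ if there is none.

A lock for $L$ passes at $T[s]$ for almost all $s$. Any other $k$ fails at $T[s]$ for almost all $s$, since either $\sigma_k$ is not over $L$ or some counterexample $\tau$ is tested from some point on. The lemma follows. ∎

## 4 Making the Final Grammars Small

The proof below borrows two devices. The grammars $z(j,r)$, which accumulate the output of a changing conjecture, are adapted from [4]. Searching for the least index with a given limiting value is the standardization idea of Freivalds [6], also used in [5, 4].

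The simplification comes from comparing least locks in place of grammars. The lock also determines which of its $n$ grammars to output, since we can run $\mathbf F$ on the input with the locking sequence prefixed.

**Theorem 8** *For every $n>0$,* $\mathbf{TxtMfex}^*_n=\mathbf{TxtFex}^*_n$.

Proof of Theorem 8. The inclusion $\subseteq$ holds by definition. Suppose $\mathbf F$ $\mathbf{TxtFex}^*_n$-identifies $\mathcal L$, and take $K$ from Lemma 7. For $1\le r\le n$, let $d(k,r)$ be the $r$-th smallest element of $D_k$. By the s-m-n theorem there is a recursive $z$ with

$$W_{z(j,r)}=\bigcup_{s\in N}W_{d(K(T_j[s]),\,r),\;s}.$$

Each term of this union is finite. If $k$ is the least lock for $W_j$, then almost all terms are $W_{d(k,r),s}$. Hence

$$W_{z(j,r)}=^*W_{d(k,r)}\quad\text{whenever $k$ is the least lock for }W_j.\tag{1}$$

Define a learning function $\mathbf F'$ as follows.

> Begin $\mathbf F'(T[s])$
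>
> 1. Let $k=K(T[s])$.
> 2. Find the least $j\le s$ with $K(T_j[s])=k$.
> 3. Find the $r$ with $d(k,r)=\mathbf F(\sigma_k\,T[s])$.
> 4. Output $z(j,r)$, or $0$ if $j$ or $r$ does not exist.
>
> End $\mathbf F'(T[s])$

Let $T$ be a text for $L\in\mathcal L$. By Lemma 6, $L$ has a least lock $k_0$. Let $j_0$ be the least $j$ such that $k_0$ is the least lock for $W_j$. Every grammar for $L$ is such a $j$, so $j_0\le\mathrm{mingrammar}(L)$. For almost all $s$ the following hold.

* Step 1 gives $k=k_0$, by Lemma 7.
* Step 2 gives $j=j_0$. Indeed, by Lemma 7, $K(T_{j_0}[s])$ tends to $k_0$, while for each of the finitely many $j<j_0$, $K(T_j[s])$ tends to another number or to $\infty$.
* Step 3 finds an $r$, because $k_0$ is a lock for $L$. Moreover $W_{d(k_0,r)}=^*L$, because $\sigma_{k_0}T$ is a text for $L$ and $\mathbf F$ identifies $L$.

Thus almost all outputs of $\mathbf F'$ on $T$ are among the $n$ grammars $z(j_0,1),\dots,z(j_0,n)$, and by (1) almost all outputs generate finite variants of $L$. These $n$ grammars are at most $h(\mathrm{mingrammar}(L))$, where $h$ is the recursive function

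$$h(i)=\max\{z(j,r)\mid j\le i,\ 1\le r\le n\}.$$

So $\mathbf F'$ $\mathbf{TxtMfex}^*_n$-identifies $\mathcal L$. ∎

## 5 Separations with and without Size Restrictions

Theorems 29 and 20 of [4] are proved there by two stage constructions, using the operator recursion theorem and a multiple recursion theorem respectively. The latter proof also uses the characterization [4, Theorem 17]. We derive both from one explicit family. The pigeonhole argument is that of [3, 4]. Like Beros [1], we build the family from the fact that failure to lock is an r.e. condition.

Regard $\varphi_e$ as a partial function on finite sequences, and let $V_{e,n}=\{\langle e,n,x\rangle\mid x\in N\}$. Using the list $(\sigma_k,D_k)$ for this $n$, call $k$ an *$(e,n)$-lock* if $\sigma_k$ is over $V_{e,n}$ and there is no $\tau$ over $V_{e,n}$ with $\varphi_e(\sigma_k\tau)$ defined and outside $D_k$. For total $\varphi_e$ this agrees with Definition 5. For $0\le i\le n$ put

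$$C_{e,n}=V_{e,n}\cap\bigcup\{\mathrm{content}(\sigma_k)\mid\text{no }k'<k\text{ is an }(e,n)\text{-lock}\},$$

$$L_{e,n,i}=C_{e,n}\cup\{\langle e,n,x\rangle\mid x\equiv i \pmod{n+1}\}.$$

Not being an $(e,n)$-lock is uniformly r.e., so these sets are uniformly r.e.

For $\rho$ over $V_{e,n}$ with nonempty content, let $c(\rho)$ be the residue modulo $n+1$ of the largest $x$ with $\langle e,n,x\rangle\in\mathrm{content}(\rho)$. Note that $e$, $n$, and $c(\rho)$ can be computed from $\rho$. The learning functions below output $0$ whenever their instructions do not apply.

**Lemma 9**

*(a) If $T$ is a text for $L_{e,n,i}$, then $L_{e,n,c(T[s])}=L_{e,n,i}$ for almost all $s$.*

*(b) If $\varphi_e$ is total and* $\mathbf{TxtFex}^*_*$*-identifies $L_{e,n,0},\dots,L_{e,n,n}$, then it has more than $n$ final grammars on some text for $L_{e,n,0}$.*

Proof. There are two cases.

*Case 1:* There is no $(e,n)$-lock. Then every $L_{e,n,i}$ equals $V_{e,n}$. Part (a) is immediate, and (b) follows from Lemma 6.

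*Case 2:* There is a least $(e,n)$-lock $k$. Then $C_{e,n}$ is finite. This gives (a), and shows that no two of the $n+1$ languages are finite variants of each other. Also $\mathrm{content}(\sigma_k)\subseteq C_{e,n}$, so each of the languages has a text beginning with $\sigma_k$. Under the hypothesis of (b), $D_k$ would therefore contain a grammar for a finite variant of each of them. Since $D_k$ has only $n$ elements, that hypothesis cannot hold in this case. ∎

**Theorem 10** [4, Theorem 29] $\mathbf{TxtFex}^0_*-\mathbf{TxtMfex}^*_*\neq\emptyset$.

Proof of Theorem 10. Let $\mathcal L$ consist of all the $L_{e,n,i}$, and take a recursive $g$ with $W_{g(e,n,i)}=L_{e,n,i}$. By Lemma 9(a), outputting $g(e,n,c(\rho))$ on input $\rho$ $\mathbf{TxtFex}^0_*$-identifies $\mathcal L$.

Suppose $\varphi_e$ $\mathbf{TxtMfex}^*_*$-identifies $\mathcal L$ with nondecreasing bound $h$. By the recursion theorem there is a $q$ with $W_q=L_{e,h(q)+1,0}$. By Lemma 9(b), $\varphi_e$ has more than $h(q)+1$ final grammars on some text for $W_q$. One of them exceeds $h(q)\ge h(\mathrm{mingrammar}(W_q))$, a contradiction. ∎

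For a constant bound on anomalies we use the same class as [4], where the reader is referred to the recursion theorem arguments of Kinber [9] and Chen [5] for functions. We write out such an argument for texts.

**Theorem 11** [4, Theorem 30] *For every $m\in N$,* $\mathbf{TxtFex}^0_1-\mathbf{TxtMfex}^m_*\neq\emptyset$.

Proof of Theorem 11. Let $\mathcal L$ consist of the graphs $\{\langle x,f(x)\rangle\mid x\in N\}$ of the total functions $f$ which are almost everywhere $0$. Computing a grammar from the set of pairs $\langle x,y\rangle$ with $y\ne0$ seen so far shows that $\mathcal L\in\mathbf{TxtFex}^0_1$.

Suppose $\mathbf F$ $\mathbf{TxtMfex}^m_*$-identifies $\mathcal L$ with nondecreasing bound $h$. For a finite or infinite binary string $\alpha$, let $G(\alpha)$ be the sequence $\langle0,\alpha(0)\rangle,\langle1,\alpha(1)\rangle,\dots$. By the recursion theorem there is a $q$ with $W_q=\bigcup_s\mathrm{content}(G(\alpha_s))$, where the $\alpha_s$ are defined as follows. Initially $\alpha_0$ is empty and no grammar is marked.

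> Begin stage $s$
>
> Dovetail the following searches, and act on the first to succeed.
>
> 1. Search for $t>0$ with $\mathbf F(G(\alpha_s0^t))>h(q)$. On success, let $\alpha_{s+1}=\alpha_s0^t$.
> 2. Search for $t>0$ and an unmarked $p\le h(q)$ such that $W_p$ contains at least $m+1$ pairs $\langle x,0\rangle$ with $|\alpha_s|\le x<|\alpha_s|+t$. On success, mark $p$ and let $\alpha_{s+1}=\alpha_s1^t$.
>
> End stage $s$

To see that stage $s$ ends, let $p$ be a final grammar of $\mathbf F$ on $G(\alpha_s0^\infty)$. If $p>h(q)$, search 1 has a solution. Suppose $p\le h(q)$. Since $W_p$ has at most $m$ anomalies for the graph of $\alpha_s0^\infty$, $p$ is unmarked and $W_p$ contains almost all pairs $\langle x,0\rangle$. So search 2 has a solution.

Search 2 is acted on at most $h(q)+1$ times. Hence $W_q\in\mathcal L$, and $\mathbf F$ exceeds $h(q)\ge h(\mathrm{mingrammar}(W_q))$ infinitely often on the text $G(\bigcup_s\alpha_s)$ for $W_q$. This is a contradiction. ∎

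Proof of Theorem 4. Theorem 8 gives equality when $a=*$ and $b\ne*$. Both criteria are monotone in $a$ and $b$. So Theorem 10 refutes equality when $b=*$, and Theorem 11 refutes it when $a\neq*$. ∎

The family of Lemma 9 also yields the hierarchy.

**Theorem 12** [4, Theorem 20] *For every $n>0$,* $\mathbf{TxtMfex}^0_{n+1}-\mathbf{TxtFex}^*_n\neq\emptyset$.

Proof of Theorem 12. Let $\mathcal L=\{L_{e,n,i}\mid e\in N,\ i\le n\}$. By Lemma 9(b), $\mathcal L\notin\mathbf{TxtFex}^*_n$.

If the first number in $T_j$ is $\langle e,n',x\rangle$, call $e$ the *tag* of $j$. By the s-m-n theorem there is a recursive $y$ such that $W_{y(j,i)}=L_{e,n,i}$ if $j$ has tag $e$, and $W_{y(j,i)}=\emptyset$ if $W_j=\emptyset$. On input $T[s]$, read $e$ from the data, find the least $j\le s$ for which $T_j[s]$ shows that $j$ has tag $e$, and output $y(j,c(T[s]))$.

On a text for $L=L_{e,n,i}$, the index $j$ converges to the least $j_0$ with tag $e$. Every grammar for $L$ has this tag, so $j_0\le\mathrm{mingrammar}(L)$. The final grammars are among $y(j_0,0),\dots,y(j_0,n)$, and by Lemma 9(a) each final grammar generates $L$. Hence $\mathcal L\in\mathbf{TxtMfex}^0_{n+1}$, with bound $h(u)=\max\{y(j,i)\mid j\le u,\ i\le n\}$. ∎

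## 6 Conclusion

The equality $\mathbf{TxtMfex}^*_n=\mathbf{TxtFex}^*_n$ does not require a learner whose final grammars are independent of the text. It suffices that the least lock depends only on the language, and that the search for it tends to infinity when there is no lock. The same notion gives one family witnessing both the vacillation hierarchy and the failure of the equality for unbounded vacillation. All proofs take place in the given acceptable programming system, and none uses the normal form theorems or the characterization theorem of [4].

## References

[1] A. A. Beros. Anomalous vacillatory learning. *Journal of Symbolic Logic*, 78:1183–1188, 2013.

[2] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[3] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999. Preliminary version in COLT 1988.

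[4] J. Case, S. Jain, and A. Sharma. Vacillatory learning of nearly minimal size grammars. *Journal of Computer and System Sciences*, 49:189–207, 1994. Preliminary version in COLT 1989. Theorem numbers refer to the manuscript dated March 11, 2007.

[5] K. Chen. Tradeoffs in inductive inference of nearly minimal sized programs. *Information and Control*, 52:68–86, 1982.

[6] R. Freivalds. Minimal Gödel numbers and their identification in the limit. *Lecture Notes in Computer Science*, 32:219–225, 1975.

[7] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[8] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[9] E. B. Kinber. On a theory of inductive inference. *Lecture Notes in Computer Science*, 56:435–440, 1977.

[10] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York, 1967.
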